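\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\g{{\mathfrak{g}}}
\def\mm{{\mathfrak{m}}}
\def\nn{{\mathfrak{n}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Degenerate multipliers and the Monge problem]{Degenerate multipliers on sets of positive measure and a sub-Riemannian Monge problem without solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a complete equiregular $C^\infty$ sub-Riemannian structure, on a Euclidean space of very large dimension, for which the theorem of Brenier and McCann is false. There are a smooth compactly supported probability density and a compactly supported target measure, not required to be absolutely continuous, between which no optimal transport map exists for the squared distance. The same construction gives a polynomial optimization problem on a Hilbert space, with finitely many equality constraints and a H\"older continuous value function, such that for a set of right-hand sides of positive measure no solution satisfies the Karush-Kuhn-Tucker conditions.
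\end{abstract}
\maketitle

\section{Introduction}
For an infinite-dimensional problem with finitely many equality constraints $h(x)=y$, the multiplier rule of Yilmaz \cite[Theorem 2.2]{Y}, which extends those of Halkin, Michel and Blot, gives Fritz John multipliers under very weak differentiability assumptions. To take the multiplier $\lambda_0$ of the objective equal to $1$, it assumes that the differentials of the constraints are linearly independent at the solution. This assumption also makes the other multipliers unique. Since it bears on the unknown solution, one would like to remove it, at least for almost every $y$.

In finite dimension and for sufficiently smooth data, Sard's theorem does this \cite{SR}. For inequality constraints alone, Clarke \cite{C} obtained $\lambda_0=1$ for almost every right-hand side from the monotonicity of the value function. In infinite dimension Sard's theorem fails for polynomials \cite{K,LRT1} and for the endpoint maps of smooth sub-Riemannian structures \cite{LRT2,WZ}. These counterexamples concern critical points of the constraints, which need not be optimal. In \cite{LRT2}, for instance, the singular minimizers only reach a null set.

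An important application of this question is the Monge problem. Brenier \cite{B} and McCann \cite{M} proved that, on a Riemannian manifold, an absolutely continuous measure is sent to any target by a unique optimal map for the squared distance, both measures having compact support. The reason is that the multiplier of the endpoint constraint is almost everywhere the differential of a value function, and that it determines the geodesic. The theorem was extended to the Heisenberg group by Ambrosio and Rigot \cite{AR}. It was then extended to sub-Riemannian manifolds under Lipschitz or semiconcavity assumptions on the distance by Agrachev and Lee \cite{AL} and by Figalli and Rifford \cite{FR}, and under a measure contraction assumption by Cavalletti and Huesmann \cite{CH}; see \cite{R} for an account. To our knowledge, it was not known whether it holds on every complete smooth sub-Riemannian manifold.

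We prove two results.
\begin{itemize}
\item On some complete equiregular $C^\infty$ sub-Riemannian manifold, the Monge problem from a smooth density to a suitable compactly supported measure has no solution. This holds for every power $\alpha>1$ of the distance.
\item For some polynomial problem on a Hilbert space, with a H\"older continuous value function, $\lambda_0=0$ is forced at every solution for a set of right-hand sides of positive measure.
\end{itemize}
The dimension of the manifold and the number of constraints are very large, and we do not try to reduce them. The structure is not real analytic, and we make no claim about the case where both measures are absolutely continuous. Our geodesics do not have a common endpoint, so we do not address the minimizing Sard conjecture \cite[Problem III]{A}.

Both results come from one function. At each point of a set of positive measure, it has a sharp maximum along a line which depends on the point, and this property is stable up to a H\"older error. It is a quantitative relative of the sets of Nikodym \cite{N}. Along such a line the multiplier is not determined. In our manifold, its different values give geodesics which merge, by the branching mechanism of Mietton and Rizzi \cite{MR}.

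Section 2 contains the statements and Section 3 the tools that we quote. In Section 4 we construct the function. Sections 5 and 6 contain the proofs of the two theorems.

\section{Statements of the Main Results}
Let $d_{SR}$ be a sub-Riemannian distance on $\R^n$, let $\alpha>1$, and let $\mm$, $\nn$ be Borel probability measures on $\R^n$. Let $E$ be a Hilbert space, $f:E\to\R$, $h=(h_1,\dots,h_q):E\to\R^q$ and $y\in\R^q$. We study the problems
\[
({\mathcal M})
\left\{
\begin{array}{cl}
{\rm Minimize} & \int d_{SR}(x,T(x))^\alpha\,d\mm(x)\\
{\rm subject\;to} & T:\R^n\to\R^n \text{ is Borel}\\
& T_\#\mm=\nn
\end{array}\right.
\]
and
\[
({\mathcal P}_y)
\left\{
\begin{array}{cl}
{\rm Maximize} & f(x)\\
{\rm subject\;to} & x\in E\\
& h(x)=y.
\end{array}\right.
\]

\begin{theorem}\label{th21}
There exist an integer $n$, a complete equiregular $C^\infty$ sub-Riemannian structure on $\R^n$ and a compact set $B\subset\R^n$ of positive Lebesgue measure with the following property. Let $\alpha>1$ and let $\mm$ be a probability measure such that\\
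{\rm (i)} $\mm$ has compact support,\\
{\rm (ii)} $\mm(B)>0$.\\
Then there is a compactly supported probability measure $\nn$ for which the following hold.\\
{\rm (a)} No optimal plan from $\mm$ to $\nn$ for the cost $d_{SR}^\alpha$ is induced by a map.\\
{\rm (b)} If $\mm$ has no atom, $({\mathcal M})$ has no solution.\\
{\rm (c)} If $\mm(B)=1$, the optimal plan is unique, and it spreads each point of $B$ over an arc.
\end{theorem}

In particular, (b) applies to every smooth compactly supported probability density which is positive on $B$.

\begin{theorem}\label{th22}
There exist an integer $q$, continuous polynomials $f:\ell^2\to\R$ and $h:\ell^2\to\R^q$, and a compact set $B_0\subset\R^q$ of positive Lebesgue measure for which the following hold.\\
{\rm (a)} For all $y\in\R^q$, $({\mathcal P}_y)$ has a solution, and its value is a H\"older continuous function of $y$.\\
{\rm (b)} For all $y\in B_0$ and every solution $\hat x$ of $({\mathcal P}_y)$, we have $Dh(\hat x)=0$ and $Df(\hat x)\neq0$. Thus the relation $\lambda_0Df(\hat x)+\sum_{j=1}^q\mu_jDh_j(\hat x)=0$ forces $\lambda_0=0$.
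\end{theorem}

\section{Recall and Notations}
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean scalar products and norms. The canonical basis of $\R^d$ is $e_1,\dots,e_d$, and $e_0:=0$. The letter $C$ denotes a constant which may change from line to line. A continuous polynomial is a finite sum of restrictions to the diagonal of bounded multilinear mappings.

A sub-Riemannian structure on a connected manifold is a smooth bracket-generating distribution $\Delta$ of constant rank, with a smooth scalar product. It is equiregular when, for each $j$, the space $\Delta^j$ spanned by the brackets of length at most $j$ has constant dimension. The distance is the infimum of the lengths of the horizontal curves, and it induces the topology of the manifold. If its closed balls are compact, the structure is complete and any two points are joined by a shortest curve \cite{R}. We use the doubling property of Nagel, Stein and Wainger \cite{NSW}.

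\begin{theorem}\label{th31}
Let $\vol$ be a smooth positive measure on a sub-Riemannian manifold and let $K$ be a compact subset. There are $C,r_0>0$ such that $\vol B(x,2r)\le C\vol B(x,r)$ for all $x\in K$ and $0<r\le r_0$.
\end{theorem}

A plan from $\mm$ to $\nn$ is a measure on $\R^n\times\R^n$ with marginals $\mm$ and $\nn$. It is optimal when it minimizes the integral of the cost. It is induced by a map $T$ when it equals $({\rm id},T)_\#\mm$. The next result is a special case of \cite{P}.

\begin{theorem}\label{th32}
If $\mm$, $\nn$ have compact support, $\mm$ has no atom and the cost is continuous and nonnegative, then the infimum of the cost over maps equals its minimum over plans.
\end{theorem}

\section{A Nikodym-type inequality}
A point of $\R\times\R^d$ is written $\xi=(\xi_0,\bar\xi)$.

\begin{proposition}\label{prop41}
Let $d=10^{33}$ and $\beta=1/34$. There exist $c\in\,]0,1]$, a compact set
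\[
Y\subset\big([0,\tfrac12]\times[0,1]^d\big)\times[1,2]^d
\]
of positive measure, and continuous mappings $\theta:Y\to\R^d$, $W:Y\to\R$ with the following properties. For $p=(\xi,\lambda)$ and $p'=(\xi',\lambda')$ in $Y$, set
\[
\Gamma(p,p'):=W(p)-W(p')+\langle\theta(p),\lambda'-\lambda\rangle.
\]
{\rm (a)} For all $z\in[-1,1]$,
\[
\Gamma(p,p')\ge c|z|^{1/2}-4\,\big|\xi'-\xi-z(1,\theta(p))\big|^\beta.
\]
{\rm (b)} If $\xi'=\xi$ and $\lambda'\ne\lambda$, then $\Gamma(p,p')>0$.
\end{proposition}

At each stage of the construction we draw thin slabs in each of the $d$ coordinates of $\bar\xi$. A point which lies in exactly one slab receives a larger value, and its line is tilted so as to leave this slab quickly without entering another. Since $d$ is large, this happens at a fixed proportion of the stages, although the slabs are very thin.

\subsection{To define the slopes}
We set $b:=100$, $\varepsilon:=1/d$ and $S:=\Z+[0,\varepsilon]$, with boundary $\partial S=\Z+\{0,\varepsilon\}$. An integer $k\ge1$ is \emph{idle} if $|k-j^3|\le j$ for some integer $j\ge1$, and \emph{active} otherwise. The idle integers have density zero. For $k$ active, $k^+$ denotes the least cube larger than $k$, and
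\[
\varrho_k:=\frac1{100k^2}+4b^{k-k^+}.
\]
If $k^+=j^3$, then $k^+-k\ge j+1$. Hence $\varrho_k<1/50$ and $\sum\varrho_k<\infty$. We write $[\lambda]_j:=2^{-j}\lfloor2^j\lambda\rfloor$, coordinate by coordinate.

Let $\zeta^k\in[0,1[^d$, $k\ge1$, be vectors to be chosen later. For $p=(\xi,\lambda)$ in $[0,\frac12]\times[0,1]^d\times[1,2]^d$, we define $i_k\in\{0,\dots,d\}$ by induction. Given $i_1,\dots,i_{k-1}$, we set
\begin{gather*}
\theta^k:=\sum_{n<k}b^{-n}e_{i_n}-\sum_{j^3<k}b^{-j^3}[\lambda]_j,\qquad
l_k:=(10\varepsilon)^{\#\{n<k\,:\,i_n\ne0\}},\\
v^k:=\frac{b^k}{4l_k}(\bar\xi-\xi_0\theta^k)+\zeta^k.
\end{gather*}
If $k$ is idle, $i_k:=0$. If $k$ is active, we put $i_k:=i\in\{1,\dots,d\}$ when the two following rules hold, and $i_k:=0$ when there is no such $i$.
\begin{itemize}
\item[(R1)] $i$ is the only index such that $v^k_i\in S$.
\item[(R2)] For every active $n<k$ such that $n^+=k^+$ and $i\notin\{i_n,\dots,i_{k-1}\}$, the number
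\[
\tilde v:=\zeta^n_i+b^{n-k}\frac{l_k}{l_n}\big(\lfloor v^k_i\rfloor-\zeta^k_i\big)
\]
satisfies $\dist(\tilde v,\partial S)\ge3b^{n-k}$.
\end{itemize}
For the integers $n$ of (R2) we have $\theta^n_i=\theta^k_i$. So $v^n_i$ is given by the formula for $\tilde v$ with $v^k_i$ in place of $\lfloor v^k_i\rfloor$, and
\begin{equation}\label{eq41}
|\tilde v-v^n_i|\le b^{n-k}.
\end{equation}
Note that, once $i_1,\dots,i_{k-1}$ are known, $i_k$ only depends on $\lfloor v^k\rfloor$ and on the set of the $i$ such that $v^k_i\in S$.

Finally we set
\begin{gather*}
\theta(p):=\lim_k\theta^k,\qquad
g(\lambda):=\sum_{j\ge1}b^{-j^3}\sum_{i=1}^d\int_0^{\lambda_i}[s]_j\,ds,\\
W(p):=\sum_{k\ge1}b^{-k}\langle\lambda,e_{i_k}\rangle-g(\lambda).
\end{gather*}
The function $g$ is convex, and $g'(\lambda):=\sum_jb^{-j^3}[\lambda]_j$ is a subgradient of $g$ at $\lambda$. Using primes for the objects attached to $p'$, we get
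\begin{equation}\label{eq42}
\Gamma(p,p')=\sum_{k\ge1}b^{-k}\langle\lambda',e_{i_k}-e_{i'_k}\rangle
+\big[g(\lambda')-g(\lambda)-\langle g'(\lambda),\lambda'-\lambda\rangle\big].
\end{equation}
The bracket is nonnegative, and the $k$-th term of the sum is at least $-2b^{-k}$.

\subsection{To select the set $Y$}
We ask the points of $Y$ to satisfy, for a common constant $C_0\ge1$,
\begin{itemize}
\item[(G1)] $\dist(\lambda_i,2^{-j}\Z)\ge4^{-j-1}$ for all $i$ and all $j\ge1$;
\item[(G2)] $\dist(v^k_i,\partial S)\ge\varrho_k$ for all $i$ and all active $k$;
\item[(G3)] $l_k\le C_0b^{-4k}$ for all $k$.
\end{itemize}
Condition (G1) removes at most half of $[1,2]$ in each coordinate.

Take the $\zeta^k$ independent and uniformly distributed, and fix $p$. Since $\theta^k$ and $l_k$ only depend on $\zeta^1,\dots,\zeta^{k-1}$, the classes of the $v^k$ modulo $\Z^d$ are independent and uniform. So (G2) has probability at least $\prod(1-4\varrho_k)^d>0$.

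Extend the sequence $(v^k)$ to $k\le0$ by further independent uniform variables. Consider the event that exactly one index $i$ satisfies $v^k_i\in S$ and that, for this index, $\dist(v^{k-n}_i,\partial S)\ge4b^{-n}$ for all $n\ge1$. Its probability is at least
\[
(1-\varepsilon)^{d-1}\Big(1-\frac{16}{99}\Big)>\frac14 .
\]
By Birkhoff's ergodic theorem, almost surely it occurs for a set of integers $k$ of density larger than $1/4$. By \eqref{eq41}, it implies $i_k\ne0$ when $k$ is active. Since $(10\varepsilon)^{1/4}=b^{-4}$, (G3) holds almost surely for some $C_0$.

By Fubini's theorem, we can fix $(\zeta^k)$ and $C_0$ so that (G1), (G2) and (G3) hold on a Borel set of positive measure. By Lusin's theorem, this set contains a compact set $Y$ of positive measure on which $\theta$ and $W$ are continuous.

\subsection{To follow a line}
Let $p\in Y$ and $\theta:=\theta(p)$. If we replace $\xi$ by $\xi+z(1,\theta)$ in the formula for $v^n$, keeping $\theta^n$ and $l_n$, we obtain
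\[
v^n(z):=v^n+\frac{z\,b^n}{4l_n}(\theta-\theta^n).
\]

\begin{lemma}\label{lem42}
Let $n$ be active, $|z|\le l_n$ and $i\in\{1,\dots,d\}$.\\
{\rm (a)} If $i\ne i_n$, then $|v^n_i(z)-v^n_i|\le\frac12\dist(v^n_i,\partial S)$.\\
{\rm (b)} If $i=i_n$ and $|z|>l_{n+1}$, then $\dist(v^n_i(z),S)>\varepsilon$.
\end{lemma}

\begin{proof}
The number $\theta_i-\theta^n_i$ is a sum with at most one term for each $k\ge n$, of absolute value at most $2b^{-k}$.

(a) The terms with $k\ge n^+$ move $v^n_i$ by at most $b^{n-n^+}$. By (G2), this is at most $\frac14\dist(v^n_i,\partial S)$. If there are other terms, let $k\in\,]n,n^+[$ be the first index with $i_k=i$. Then (R2) and \eqref{eq41} give $\dist(v^n_i,\partial S)\ge2b^{n-k}$. These other terms have sum at most $2b^{-k}$, so they move $v^n_i$ by at most $\frac12b^{n-k}\le\frac14\dist(v^n_i,\partial S)$.

(b) Here $|b^n(\theta_i-\theta^n_i)-1|\le2/99$ and $l_{n+1}=10\varepsilon l_n$. Hence
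\[
2\varepsilon<\frac{|z|}{5l_n}\le|v^n_i(z)-v^n_i|\le\frac13,
\]
and the claim follows because $v^n_i\in S$.
\end{proof}

\subsection{Proof of (a), (b)}
Let $p,p'\in Y$, $|z|\le1$ and $r:=|\xi'-\xi-z(1,\theta(p))|$. Set $\rho:=10\varepsilon/b$, so that $\rho^{2\beta}=1/b$. We introduce two indices, which may be infinite:
\begin{itemize}
\item $k$ is the least index such that $i_k\ne i'_k$, or such that $k=j^3$ and $[\lambda]_j\ne[\lambda']_j$;
\item $m$ is the least index $m\ge1$ such that $r>\rho^{2m}$.
\end{itemize}
For $n\le k$, the points $p$ and $p'$ have the same $\theta^n$ and the same $l_n$. Moreover $|\theta^n_i|\le1$ and $b^n/l_n\le\rho^{-n}$. So, for $n$ active with $n\le k$ and $n<m$,
\begin{equation}\label{eq43}
|(v')^n_i-v^n_i(z)|\le\frac{r}{2\rho^{n}}\le\frac{\rho^n}2<\min\Big\{\varepsilon,\frac{\varrho_n}2\Big\}.
\end{equation}

We claim that
\begin{equation}\label{eq44}
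|z|\le l_n\quad\text{for all integers }n\le\min\{k,m\}.
\end{equation}
This is true for $n=1$. Assume it for some $n<\min\{k,m\}$. If $i_n=0$, then $l_{n+1}=l_n$. If $i_n=i\ne0$, then $i'_n=i$ and $(v')^n_i\in S$. So \eqref{eq43} and Lemma \ref{lem42}(b) give $|z|\le l_{n+1}$. This proves \eqref{eq44}. There are now four cases.

\emph{Case 1: $k=m=\infty$.} Then $\lambda'=\lambda$ and $\Gamma(p,p')=0$. Also $z=0$, by \eqref{eq44} and (G3).

\emph{Case 2: $m\le k$ and $m<\infty$.} We have $r^\beta>b^{-m}$, and \eqref{eq42} gives
\[
\Gamma(p,p')\ge-3b^{-m}\ge b^{-2m}-4r^\beta.
\]

\emph{Case 3: $k<m$ and $k$ is active.} By Lemma \ref{lem42}(a), (G2) and \eqref{eq43}, for each $i\ne i_k$ the numbers $v^k_i$ and $(v')^k_i$ lie in the same component of $\R\setminus\partial S$. If $i_k$ were $0$, the rules would therefore give $i'_k=0$, contrary to the definition of $k$. So $i_k\ne0$, and by (R1) we have $(v')^k_i\notin S$ for all $i\ne i_k$. Since $i'_k\neq i_k$, it follows that $i'_k=0$. Then \eqref{eq42} gives
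\[
\Gamma(p,p')\ge b^{-k}\Big(1-\frac2{99}\Big)\ge b^{-2k}.
\]

\emph{Case 4: $k<m$ and $k=j^3$.} For some $i$ we have $[\lambda_i]_j\ne[\lambda'_i]_j$. By (G1), the bracket in \eqref{eq42} is at least $b^{-k}2^{-j}4^{-j-1}$. The terms of the sum with index at most $k+j$ vanish. Hence
\[
\Gamma(p,p')\ge\frac14\,b^{-k}8^{-j}-\frac2{99}\,b^{-k-j}\ge b^{-k}8^{-j-1}\ge b^{-2k}.
\]

In the last three cases, \eqref{eq44} and (G3) give $|z|^{1/2}\le C_0^{1/2}b^{-2\min\{k,m\}}$. This proves (a) with $c:=C_0^{-1/2}$. For (b), take $z=0$. Then $m=\infty$ and $k<\infty$, so we are in Case 3 or in Case 4. \qed

\section{Proof of Theorem \ref{th21}}
We keep $d,\beta,c,Y,\theta,W,\Gamma$ from Proposition \ref{prop41}, and we set $N:=4/\beta=136$.

In the structure below, a geodesic first moves $\xi$ along the line of slope $\theta$, and later changes the slope, with multiplier $-\lambda$. Proposition \ref{prop41}(a) leaves the multiplier of the first motion free, which splits the mass. Proposition \ref{prop41}(b) ensures that distinct points of $B$ have disjoint sets of partners, which prevents a map from imitating this splitting. The further directions needed for the bracket condition will only produce errors of high order.

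\subsection{To place a Heisenberg group at depth $N$}
Let $H:=\R^{1+d}\times\R^d\times\R^N$, with the product
\[
(\xi_0,\bar\xi,\vartheta,\eta)(\xi'_0,\bar\xi',\vartheta',\eta')
=(\xi_0+\xi'_0,\ \bar\xi+\bar\xi'+\xi'_0\vartheta,\ \vartheta+\vartheta',\ \eta+\eta').
\]
It is the group of the block diagonal matrices of size $m:=d+N+3$ with blocks
\[
\begin{pmatrix}I_d&\vartheta&\bar\xi\\0&1&\xi_0\\0&0&1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}I_N&\eta\\0&1\end{pmatrix}.
\]
Let $G$ be the group of the upper triangular matrices of size $mN$ with unit diagonal, and let $\g$ be its Lie algebra. For $j\in\Z/N\Z$, let $\g_j\subset\g$ be spanned by the elementary matrices $E_{kl}$ with $l>k$ and $l-k\equiv j\pmod N$. Then
\[
\g=\g_1\oplus\dots\oplus\g_N,\qquad\g_i\g_j\subset\g_{i+j}.
\]
Since $E_{kl}=[E_{k,k+1},E_{k+1,l}]$ when $l\ge k+2$, we have $[\g_1,\g_{j-1}]=\g_j$ for $2\le j\le N$. We embed $H$ in $G$ by using the rows and columns $N,2N,\dots,mN$. Then $H$ is a closed subgroup contained in $I+\g_N$, and conjugation by $H$ preserves each $\g_j$.

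The left-invariant distribution $\mathcal D$ defined by $\g_1$ is therefore bracket-generating and invariant under right translations by $H$. It projects isomorphically onto a bracket-generating distribution on $G/H$. We restrict a complete Riemannian metric of $G/H$ to the latter, and we pull it back to $\mathcal D$. Let $\delta$ and $\bar\delta$ be the resulting distances on $G$ and on $G/H$. Right translations by $H$ are isometries for $\delta$.

In a trivialization of $G\to G/H$, the lift of a horizontal curve solves a linear differential equation. Hence lifts exist globally, the closed balls of $\delta$ are compact, and
\[
\bar\delta(qH,q'H)=\min_{h\in H}\delta(q,q'h).
\]
If $h\in H$ and both $q$ and $\delta(q,qh)$ stay bounded, then
\begin{equation}\label{eq51}
|h-I|\le C\,\delta(q,qh)^N.
\end{equation}
Indeed, a shortest curve from $q$ to $qh$ stays in a compact set. So it solves $\dot q=qu$ with $u(\cdot)\in\g_1$ and $\int|u|\le C\delta(q,qh)$. Then $h-I$ is the finite sum of the iterated integrals of $u$, and the $j$-th of these belongs to $\g_j$. As $h-I\in\g_N$, it equals the sum of those whose order is a positive multiple of $N$.

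\subsection{To construct a H\"older section}
The next proof uses nested partitions with thin boundaries, in the manner of \cite{Ch}.

\begin{lemma}\label{lem51}
There is a compact set $\Sigma\subset G$ which projects injectively onto a subset of positive measure of $G/H$, and such that for $\sigma,\sigma'\in\Sigma$, $h\in H$ and $r\in[0,1]$,
\[
\delta(\sigma,\sigma'h)\le r\quad\Longrightarrow\quad|h-I|\le Cr^{N/2}.
\]
\end{lemma}

\begin{proof}
Let $K_0\subset G/H$ be compact and of positive volume. For each large $k$, let $(a_{k,n})_n$ be a maximal $2^{-k}$-separated family in $K_0$ for $\bar\delta$. By Theorem \ref{th31}, the balls $B(a_{k,n},2^{2-k})$ have bounded overlap, uniformly in $k$. By averaging, there is $\rho_{k,n}\in[2^{-k},2^{1-k}]$ such that the shell
\[
\{a\in K_0:\ |\bar\delta(a,a_{k,n})-\rho_{k,n}|\le4^{-k}\}
\]
has volume at most $2^{1-k}\vol(K_0\cap B(a_{k,n},2^{2-k}))$. The shells of level $k$ thus have total volume at most $C2^{-k}$. So there are $k_0$ and a compact set $K_1\subset K_0$ of positive volume which meets no shell of level $k\ge k_0$.

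The $k$-th label of $a\in K_1$ is the least $n$ with $\bar\delta(a,a_{k,n})<\rho_{k,n}$. A $k$-cell is a class of points of $K_1$ with the same labels at the levels $k_0,\dots,k$. Its diameter is at most $2^{2-k}$. Two points of $K_1$ at distance at most $4^{-k}$ lie in the same $k$-cell.

We choose a point in each cell, and we lift these points to $G$. The lifts are arbitrary at level $k_0$. For $k>k_0$ we take a lift at distance at most $2^{3-k}$ from the lift chosen for the parent cell. For $a\in K_1$, the lifts attached to the cells of $a$ converge to a point $\sigma(a)$ above $a$. If $a$ and $a'$ lie in the same $k$-cell, then $\delta(\sigma(a),\sigma(a'))\le2^{4-k}$. As $\sigma$ is bounded, we get
\[
\delta(\sigma(a),\sigma(a'))\le C\,\bar\delta(a,a')^{1/2}.
\]

Set $\Sigma:=\sigma(K_1)$. If $\delta(\sigma,\sigma'h)\le r$, then $\delta(\sigma,\sigma')\le Cr^{1/2}$, and so $\delta(\sigma',\sigma'h)\le Cr^{1/2}$. We conclude with \eqref{eq51}.
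\end{proof}

\subsection{To define the structure}
Let $\varphi:\R\to[0,\frac14]$ be smooth, not identically zero, with support in $]0,1[$. For $|s|\le2$, set
\begin{gather*}
K(s):=\int\big(1-\sqrt{1-s^2\varphi^2}\big)\,dt,\\
F(s):=sK'(s)-K(s)=\int\Big(\frac1{\sqrt{1-s^2\varphi^2}}-1\Big)dt.
\end{gather*}
These functions are even, $0\le F\le1$ and $K''\ge\int\varphi^2>0$. For $\lambda\in[1,2]^d$ we write $K'(\lambda):=(K'(\lambda_i))_i$. On the compact set
\[
\Omega:=[0,1]\times[0,1]\times\Sigma\times Y\times[0,1]^N,
\]
whose points are written $\omega=(\tau,w,\sigma,p,\eta)$ with $p=(\xi,\lambda)$, we define
\[
U(\omega):=\tau+\sum_{i=1}^dF(\lambda_i)+W(p)-\langle\lambda,\theta(p)\rangle.
\]
We then set
\[
O:=\max U-\min U,\quad L:=O+d+2,\quad T_0:=L+d+1,\quad\ell_0:=T_0+d+2.
\]
Let $\varphi_0:=\varphi$ and $\varphi_i(t):=\varphi(t-L-i)$ for $1\le i\le d$. These functions have disjoint supports in $]0,T_0[$. Let $V_0$, $V_i$ and $Z_j$ be the generators of the coordinates $\xi_0$, $\vartheta_i$ and $\eta_j$ in the Lie algebra of $H$, and let
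\[
A(t):=\sum_{i=0}^d\varphi_i(t)V_i+\sum_{j=1}^Nt^jZ_j.
\]

Our manifold is $M:=\R^2\times G$, with points $(t,w,q)$. It is diffeomorphic to some $\R^n$. Viewing $A(t)$ as a left-invariant vector field on $G$, we set
\[
\Delta:=\R\,\partial_t\oplus\R\,(\partial_w+A(t))\oplus\mathcal D.
\]
The three summands are orthogonal, the two displayed fields have norm $1$, and the norm of $\mathcal D$ is multiplied by a large constant $\kappa$. We fix $\kappa$ in the proof of Proposition \ref{prop52}. The constants $C$ do not depend on it.

At each $t$, all the derivatives of $A$, including $A$ itself, commute with one another and normalize each $\g_j$. By induction,
\[
\Delta^j={\rm span}\{\partial_t,\ \partial_w+A,\ A',\dots,A^{(j-1)}\}+\g_1+\dots+\g_j\qquad(1\le j\le N).
\]
The vectors $A',\dots,A^{(N)}$ lie in $\g_N$, and they are independent because of their components on the $Z_j$. So $\dim\Delta^j$ is constant and $\Delta^N=TM$: the structure is bracket-generating and equiregular.

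For a horizontal curve $(t,w,q)$, let $R$ be the curve in $H$ which starts at $I$ and solves $\dot R=RA(t)\dot w$. Then $\tilde q:=qR^{-1}$ is tangent to $\mathcal D$. Its speed for $\delta$ is the unscaled norm of the $\mathcal D$-component of the velocity. Let $\ell$ be the Euclidean length of $(t,w)$ and $r$ the $\delta$-length of $\tilde q$. By Minkowski's inequality, the length $\mathcal L$ of the curve satisfies
\begin{equation}\label{eq52}
\mathcal L\ge\sqrt{\ell^2+\kappa^2r^2}.
\end{equation}
Along the curves of bounded length issued from a given point, $(t,w)$, $R$ and $\tilde q$ stay in compact sets. Hence the closed balls of $d_{SR}$ are compact.

\subsection{To define the set $B$ and the geodesics}
Let $\mu\in[-2,2]^{d+1}$ and $\psi_\mu:=\sum_{i=0}^d\mu_i\varphi_i$. A \emph{$\mu$-curve} is a horizontal curve such that
\[
\dot t=\sqrt{1-\psi_\mu(t)^2},\qquad\dot w=\psi_\mu(t),\qquad\tilde q\ \text{is constant}.
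\]
It has unit speed.

Consider any horizontal curve along which $t$ goes from $t_-\le0$ to $t_+\ge T_0$, and set $a_i:=\int\varphi_i(t)\,dw$. The form $\sqrt{1-\psi_\mu^2}\,dt+\psi_\mu\,dw$ has Euclidean norm $1$. Integrating it, we obtain
\begin{equation}\label{eq53}
\ell\ge t_+-t_-+\sum_{i=0}^d\big(\mu_ia_i-K(\mu_i)\big).
\end{equation}
Equality holds exactly when $(t,w)$ is, up to parametrization, the projection of a $\mu$-curve. In that case $a_i=K'(\mu_i)$ and $\ell=t_+-t_-+\sum_iF(\mu_i)$.

If the curve never returns to $\{t\le1\}$ after reaching $\{t\ge L+1\}$, then $V_0$ acts before all the other $V_i$. Since the latter commute and the $Z_j$ are central, the final value of $R$ is then
\begin{equation}\label{eq54}
R=(a_0,0,a,*),\qquad a:=(a_1,\dots,a_d).
\end{equation}
Here and below, $*$ stands for a central coordinate whose value is not needed.

For $\omega=(\tau,w,\sigma,p,\eta)\in\Omega$, we set
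\[
k(\omega):=\big(\xi,\ \theta(p)-K'(\lambda),\ \eta\big)\in H,\qquad
y(\omega):=(T_0+\tau,\ w,\ \sigma k(\omega)),
\]
and $B:=y(\Omega)$.

Let $p,p'\in Y$ have the same $\xi$. Proposition \ref{prop41}(a) with $z=0$ gives
\[
\langle\theta(p)-\theta(p'),\lambda'-\lambda\rangle=\Gamma(p,p')+\Gamma(p',p)\ge0.
\]
Therefore
\[
\big\langle(\theta(p)-K'(\lambda))-(\theta(p')-K'(\lambda')),\ \lambda'-\lambda\big\rangle\ge|\lambda'-\lambda|^2\int\varphi^2.
\]
So, for fixed $\xi$, the mapping $\lambda\mapsto\theta(\xi,\lambda)-K'(\lambda)$ is injective and has a Lipschitz inverse. It sends compact sets of positive measure to sets of positive measure. By Fubini's theorem in $H$, and then in the bundle $G\to G/H$, the compact set $B$ has positive measure. Moreover $y:\Omega\to B$ is a homeomorphism.

Let $s\in J:=[0,c/2]$. We denote by $\gamma_{s,\omega}$ the $(s,-\lambda)$-curve of length $\ell_0$ which ends at $y(\omega)$, and by $x(s,\omega)$ its initial point. The mapping $x$ is continuous. The $t$-coordinate of $x(s,\omega)$ is
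\begin{equation}\label{eq55}
t_-=T_0+\tau-\ell_0+F(s)+\sum_{i=1}^dF(\lambda_i)\le0.
\end{equation}
By \eqref{eq54}, its component in $G$ is $\sigma k_-$, where
\begin{equation}\label{eq56}
k_-=\big(\xi-K'(s)(1,\theta(p)),\ \theta(p),\ *\big).
\end{equation}

\subsection{To compare with all horizontal curves}

\begin{proposition}\label{prop52}
If $\kappa$ is large enough, the following hold for all $s\in J$, all $\omega,\omega'\in\Omega$ and every horizontal curve $\gamma$ of length $\mathcal L$ from $x(s,\omega)$ to $y(\omega')$.\\
{\rm (a)} $\mathcal L\ge\ell_0+U(\omega')-U(\omega)$.\\
{\rm (b)} If $\mathcal L=\ell_0$ and $U(\omega')\ge U(\omega)$, then $\gamma=\gamma_{s,\omega}$ up to parametrization, and $\omega'=\omega$.
\end{proposition}

\begin{proof}
In both assertions we may assume that
\begin{equation}\label{eq57}
\mathcal L\le\ell_0+U(\omega')-U(\omega)\le\ell_0+O=T_0+L.
\end{equation}
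A return from $\{t\ge L+1\}$ to $\{t\le1\}$ would give $\mathcal L\ge T_0+2L$, so \eqref{eq54} holds. By \eqref{eq52}, $r\le(T_0+L)/\kappa$, which is as small as we wish.

Write $\theta:=\theta(p)$, $\theta':=\theta(p')$ and $z:=a_0-K'(s)$. By \eqref{eq54} and \eqref{eq56},
\[
k_-R=\big(\xi+z(1,\theta),\ \theta+a,\ *\big).
\]
The curve $\tilde q$ joins $\sigma k_-$ to $\sigma'k(\omega')R^{-1}$. Since $H$ acts by isometries, $\delta(\sigma,\sigma'h)\le r$ for $h:=k(\omega')(k_-R)^{-1}$. Lemma \ref{lem51} gives $|h-I|\le Cr^{N/2}$. As $k_-R=h^{-1}k(\omega')$ and $k(\Omega)$ is compact,
\begin{equation}\label{eq58}
|\xi'-\xi-z(1,\theta)|+|\theta'-K'(\lambda')-\theta-a|\le Cr^{N/2}.
\end{equation}
In particular $|z|\le\frac12+Cr^{N/2}\le1$. Since $N\beta=4$, Proposition \ref{prop41}(a) gives
\begin{equation}\label{eq59}
\Gamma(p,p')\ge c|z|^{1/2}-Cr^2.
\end{equation}

We apply \eqref{eq53} with $\mu=(s,-\lambda')$. By \eqref{eq55} and \eqref{eq58}, its terms satisfy
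\begin{align*}
t_+-t_-&=\ell_0+\tau'-\tau-F(s)-\sum_iF(\lambda_i),\\
sa_0-K(s)&=F(s)+sz,\\
-\langle\lambda',a\rangle-\sum_iK(\lambda'_i)&\ge\sum_iF(\lambda'_i)+\langle\lambda',\theta-\theta'\rangle-Cr^2.
\end{align*}
By the definition of $\Gamma$,
\[
\langle\lambda',\theta-\theta'\rangle=\Gamma(p,p')+\big(W(p')-\langle\lambda',\theta'\rangle\big)-\big(W(p)-\langle\lambda,\theta\rangle\big).
\]
Moreover \eqref{eq52} and \eqref{eq57} give $\mathcal L-\ell\ge\kappa^2r^2/(2T_0+2L)$. Adding these relations, we get
\begin{equation}\label{eq510}
\mathcal L-\big(\ell_0+U(\omega')-U(\omega)\big)\ge\Gamma(p,p')+sz+\Big(\frac{\kappa^2}{2T_0+2L}-C\Big)r^2.
\end{equation}
By \eqref{eq59} and $s\le c/2$, we can fix $\kappa$ so that the right-hand side is at least $\frac c2|z|^{1/2}+r^2$. This proves (a).

In view of \eqref{eq57}, we also get $r=0$ and $z=0$, and equality holds in \eqref{eq53}. Then \eqref{eq58} gives $\xi'=\xi$, and \eqref{eq510} gives $\Gamma(p,p')\le0$. By Proposition \ref{prop41}(b), $\lambda'=\lambda$. So $\gamma$ is an $(s,-\lambda)$-curve issued from $x(s,\omega)$. If its length is $\ell_0$, it is $\gamma_{s,\omega}$, and $y(\omega')=y(\omega)$. This proves (b).
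\end{proof}

The mapping $x:J\times\Omega\to M$ is injective. Indeed, suppose that $x(s,\omega)=x(s',\omega')$ and, without loss of generality, that $U(\omega')\ge U(\omega)$. Proposition \ref{prop52}(b) applied to $\gamma_{s',\omega'}$ gives $\omega'=\omega$ and $\gamma_{s',\omega'}=\gamma_{s,\omega}$, whence $s'=s$. From now on we identify the compact set $X:=x(J\times\Omega)$ with $J\times\Omega$, and we view $U$ as a continuous function on $X$.

\begin{remark}\rm
Along $\gamma_{s,\omega}$ the curve $\tilde q$ is constant. So, after left translation, the $G$-component of every first variation of the endpoint lies in $\g_1\oplus\g_N\ne\g$. The endpoint constraints are thus linearly dependent at each of these shortest curves: assumption (v) of \cite[Theorem 2.2]{Y} fails for all of them.
\end{remark}

\subsection{Proof of (a)}
For $x\in X$ and $y\in M$, we set
\begin{gather*}
\Phi(y,x):=d_{SR}(y,x)^\alpha+\alpha\ell_0^{\alpha-1}U(x),\\
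\mathcal C:=\Big\{(y,x)\in M\times X:\ \Phi(y,x)=\min_X\Phi(y,\cdot)\Big\}.
\end{gather*}
The set $\mathcal C$ is closed and has nonempty compact sections, so it has a Borel selection. By convexity and Proposition \ref{prop52}(a),
\begin{align*}
\Phi(y(\omega'),x(s,\omega))&\ge\ell_0^\alpha+\alpha\ell_0^{\alpha-1}\big(d_{SR}(y(\omega'),x(s,\omega))-\ell_0+U(\omega)\big)\\
&\ge\ell_0^\alpha+\alpha\ell_0^{\alpha-1}U(\omega').
\end{align*}
Both inequalities are equalities when $\omega=\omega'$. Conversely, if both are equalities, then the distance is $\ell_0$ by strict convexity, and $U(\omega)=U(\omega')$. Proposition \ref{prop52}(b), applied to a shortest curve, then gives $\omega=\omega'$. Hence
\begin{equation}\label{eq511}
\mathcal C\cap(B\times X)=\{(y(\omega),x(s,\omega)):\ s\in J,\ \omega\in\Omega\}.
\end{equation}

For a finite measure $\nu$ on $X$, let ${\rm at}(\nu)$ be the supremum of $\nu(S)$ over the Borel sets $S\subset X$ which meet each arc $J\times\{\omega\}$ in a countable set. These sets are stable under unions, so
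\[
{\rm at}(\nu+\nu')={\rm at}(\nu)+{\rm at}(\nu').
\]
Let $\mathcal N$ be the set of the second marginals of the measures concentrated on $\mathcal C$ whose first marginal is $\mm|_{M\setminus B}$. It is nonempty. By (ii), we can choose $\nu_0\in\mathcal N$ such that
\begin{equation}\label{eq512}
{\rm at}(\nu_0)<\inf_{\mathcal N}{\rm at}+\mm(B).
\end{equation}
Let $\nu_B$ be the product of the uniform probability on $J$ with the image of $\mm|_B$ by $y^{-1}$. By Fubini's theorem, ${\rm at}(\nu_B)=0$. We define
\[
\nn:=\nu_0+\nu_B.
\]

By construction and \eqref{eq511}, some plan from $\mm$ to $\nn$ is concentrated on $\mathcal C$. For every plan from $\mm$ to $\nn$, the integrals of $\Phi$ and of $d_{SR}^\alpha$ are finite by (i), and they differ by a constant. So the optimal plans are exactly those concentrated on $\mathcal C$.

Suppose that one of them is induced by a map $T$. Then $\nu_1:=T_\#(\mm|_{M\setminus B})$ belongs to $\mathcal N$. By \eqref{eq511}, $T_\#(\mm|_B)$ is concentrated on the graph of a Borel function $\Omega\to J$. Therefore
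\[
{\rm at}(\nu_0)={\rm at}(\nn)={\rm at}(\nu_1)+\mm(B),
\]
which contradicts \eqref{eq512}. This proves (a).

\subsection{Proof of (b), (c)}
If $\mm$ has no atom, a solution of $({\mathcal M})$ would induce an optimal plan by Theorem \ref{th32}. So (b) follows from (a).

If $\mm(B)=1$, then $\nn=\nu_B$, and every optimal plan is concentrated on the set \eqref{eq511}. This set is a graph over $X$, so the plan is determined by $\nn$. It sends $y(\omega)$ to the uniform measure on the arc $J\times\{\omega\}$. \qed

\section{Proof of Theorem \ref{th22}}
\subsection{To encode a compact set by polynomials}
The following lemma develops the example of Kupka \cite{K}.

\begin{lemma}\label{lem61}
Let $\mathcal K\subset\R^m$ be nonempty and compact, and let $n\ge2$. There are continuous polynomials $F:\ell^2\to\R^m$ and $P:\ell^2\to[0,\infty[$ such that\\
{\rm (a)} $F(P^{-1}(0))=\mathcal K$, and $DF=0$, $DP=0$ on $P^{-1}(0)$;\\
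{\rm (b)} $\dist(F(x),\mathcal K)\le C\,P(x)^n$ for all $x\in\ell^2$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal K\subset[0,1[^m$. Let $\mathcal T_k$ be the set of the half-open dyadic cubes of side $2^{-(5n+1)k}$ which meet $\mathcal K$, and let $Q_0$ be the only element of $\mathcal T_0$. For $Q\in\mathcal T_k$ we choose $a_Q\in Q\cap\mathcal K$. If $k\ge1$, $Q^-\in\mathcal T_{k-1}$ is the cube which contains $Q$.

We index the coordinates of $\ell^2$ by $\bigcup_{k\ge1}\mathcal T_k$. We write $s_Q:=2^kx_Q$ for $Q\in\mathcal T_k$, and $s_{Q_0}:=1$. Let $\chi$ be the polynomial of degree at most $4n-1$ such that $\chi$ vanishes to order $2n$ at $0$ and $1-\chi$ vanishes to order $2n$ at $1$. We set
\begin{gather*}
P_k:=\sum_{Q\in\mathcal T_k}s_Q^2(1-s_Q)^2+\Big(1-\sum_{Q\in\mathcal T_k}s_Q^2\Big)^2+\sum_{Q\in\mathcal T_k}s_Q^2(1-s_{Q^-})^2,\\
F_k:=\sum_{Q\in\mathcal T_k}\chi(s_Q)(a_Q-a_{Q^-}),\qquad
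P:=\sum_{k\ge1}32^{-k}P_k,\qquad F:=a_{Q_0}+\sum_{k\ge1}F_k.
\end{gather*}
On the unit ball, the homogeneous parts of $P_k$ are $O(16^k)$, and those of $F_k$ are $O(2^{4nk-(5n+1)k})$. So $P$ and $F$ are continuous polynomials.

Fix $x$, and let $k$ be the least index, possibly infinite, with $P_k>10^{-4}$. Let $1\le j<k$. The first term of $P_j$ gives
\[
\sum_{Q\in\mathcal T_j}\dist(s_Q,\{0,1\})^2\le4P_j.
\]
The second term then shows that exactly one cube $Q_j\in\mathcal T_j$ has $s_{Q_j}>1/2$. The third term shows that $Q_j^-=Q_{j-1}$. Hence
\[
|F_j-(a_{Q_j}-a_{Q_{j-1}})|\le C2^{-(5n+1)j}P_j^n\le C2^{-j}P^n.
\]
For $j\ge k$ we have $1\le10^4\,32^jP$. Using the second term of $P_j$, we get
\[
|F_j|\le C2^{-(5n+1)j}(1+P_j)^n\le C2^{-j}P^n.
\]
So $F(x)$ is within $CP(x)^n$ of $a_{Q_{k-1}}$, or of $\lim a_{Q_j}$ when $k=\infty$. This proves (b).

Let $a\in\mathcal K$, and let $s_Q$ be $1$ when $a\in Q$ and $0$ otherwise. This defines $x\in\ell^2$ with $P(x)=0$ and $F(x)=a$. On $P^{-1}(0)$ every $s_Q$ is $0$ or $1$, so $DF=0$. Finally $DP=0$ there, because $P\ge0$.
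\end{proof}

\subsection{Proof of (a)}
By Fubini's theorem, there is $\lambda$ such that $B_0:=\{\xi:(\xi,\lambda)\in Y\}$ has positive measure in $\R^q$, where $q:=d+1$. We write $W(\xi):=W(\xi,\lambda)$ and $e(\xi):=(1,\theta(\xi,\lambda))$. Let $n:=69$, which is odd and satisfies $2/n\le\beta$. The function $\Lambda(v):=\sum_{i=1}^q|v_i|^{2/n}$ is subadditive on $\R^q$. Proposition \ref{prop41}(a) with $z=t^2$ gives a constant $C_1$ such that
\begin{equation}\label{eq61}
W(\xi)-W(y)\ge c|t|-C_1\Lambda\big(y-\xi-t^2e(\xi)\big)\qquad(\xi,y\in B_0,\ |t|\le1).
\end{equation}

We apply Lemma \ref{lem61} to $\mathcal K:=\{(\xi,e(\xi),W(\xi)):\xi\in B_0\}$, and we write $F=(F^1,F^2,F^3)$ accordingly. On $\ell^2\times\R\times\R^q$, which is isomorphic to $\ell^2$, we define
\begin{align*}
h(x,t,u)&:=F^1(x)+t^2F^2(x)+(u_1^n,\dots,u_q^n),\\
-f(x,t,u)&:=F^3(x)-\tfrac c2t+A_1(t^2+|u|^2)+A_2(1+t^2)\big(P(x)^2+P(x)^n\big),
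\end{align*}
where $A_1>C_1+1+\max W-\min W$ and $A_2$ is chosen below.

For given $y$, $x$ and $t$, the constraint determines $u$, and
\[
|u|^2=\Lambda\big(y-F^1(x)-t^2F^2(x)\big).
\]
By Lemma \ref{lem61}, there is $\bar x\in P^{-1}(0)$ with $|F(\bar x)-F(x)|\le CP(x)^n$. Replacing $x$ by $\bar x$ increases $F^3+A_1|u|^2$ by at most
\[
CP(x)^n+CA_1(1+t^2)P(x)^2.
\]
So, for $A_2$ large, this replacement strictly increases $f$ unless $P(x)=0$. Consequently every solution of $({\mathcal P}_y)$ satisfies $P(x)=0$, and the value of $({\mathcal P}_y)$ is $-V(y)$, where
\begin{equation}\label{eq62}
V(y):=\min_{\xi\in B_0,\ t\in\R}\Big\{W(\xi)-\tfrac c2t+A_1t^2+A_1\Lambda\big(y-\xi-t^2e(\xi)\big)\Big\}.
\end{equation}
This minimum is attained, and $|V(y)-V(y')|\le A_1\Lambda(y-y')$. This proves (a).

\subsection{Proof of (b)}
Let $y\in B_0$. The expression in \eqref{eq62} equals $W(y)$ at $(\xi,t)=(y,0)$. It is larger than $W(y)$ when $|t|>1$, by the choice of $A_1$. When $|t|\le1$, \eqref{eq61} shows that it is at least
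\[
W(y)+\tfrac c2|t|+(A_1-C_1)\Lambda\big(y-\xi-t^2e(\xi)\big).
\]
Hence every solution of $({\mathcal P}_y)$ satisfies $t=0$, $u=0$ and $P(x)=0$. At such a point, Lemma \ref{lem61}(a) gives $Dh=0$, while $\partial_tf=c/2\ne0$. \qed

\end{document}
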